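# Bottlenecks Set the Spectrum of Controlling and Observing Randomly Weighted Undirected Networks

Claude

*Autonomous unpublished manuscript*

**The energy needed to steer a network of $N$ nodes from $N_{\rm D}$ driver nodes is expected to grow as $e^{N/N_{\rm D}}$. Lower bounds of this form are known, but they do not tell us whether a given network can be controlled that cheaply. Here we determine the logarithm of the maximum control energy, up to factors polylogarithmic in $N$, for every connected undirected graph and every prescribed set of drivers. We assume diffusive coupling, uniform damping and independent, uniformly distributed link weights. With high probability the answer is the largest ratio between the size of an undriven set of nodes and the size of its boundary. The same ratios locate the tail of the eigen-energy spectrum, again up to logarithmic factors. To this accuracy, the law $e^{N/N_{\rm D}}$ holds on all connected networks of bounded degree, for optimal or random drivers. On scale-free networks with degree exponent $\gamma>2$, the logarithm of the optimal energy can be as large as $(N/N_{\rm D})^{(\gamma-1)/(\gamma-2)}$, and this exponent is sharp.**

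Yan *et al.* [1] studied the energy required to control the system

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t), \tag{1}$$

where $A$ describes an undirected network and each column of $B$ injects a signal into one driver node. From approximate calculations and simulations they concluded that the hardest direction costs $\mathcal E_{\max}\sim e^{N/N_{\rm D}}$, and that structure beyond the degree distribution matters little.

Rigorous work has mostly produced obstructions. Pasqualetti, Zampieri and Bullo [2] proved a lower bound exponential in $N/N_{\rm D}$ for stable symmetric networks in discrete time. Related bounds follow from eigenvalue clustering [3] and rational approximation [4,5]. Long control chains [6] and cutsets [7] have also been linked to high energy.

Guarantees that the energy is small are scarcer. The strategy of [2] partitions the network and drives all boundary nodes of the parts, which can be a large share of the network. Building on [8,9], Chen *et al.* [10] bounded the smallest singular value of the controllability matrix at the rate $N/N_{\rm D}$, up to logarithms, when $A$ has separated eigenvalues and $B$ is a dense Gaussian matrix. Such inputs act on all nodes at once, so the wiring plays no role.

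Here $B$ is fixed, each input acts on one node, and only the weights of existing links are random. To our knowledge, the bounds below are the first that match up to logarithmic factors for arbitrary graphs and driver sets.

## Control energy and bottlenecks

Consider a connected simple graph with node set $V$, $N$ nodes, $M$ links and maximum degree $k_{\max}$. Let $\mathbf 1_v$ be the unit vector of node $v$, and put $b_e=\mathbf 1_u-\mathbf 1_v$ for a link $e=uv$. As in [1],

$$A=-\Lambda(w)-\delta I,\qquad \Lambda(w)=\sum_e w_e\,b_eb_e^{\rm T}, \tag{2}$$

with weights $w_e\in[0,1]$ and a fixed damping $0<\delta\le1$. The columns of $B$ are the vectors $\mathbf 1_s$, where $s$ ranges over a set $S$ of $N_{\rm D}\geq 1$ drivers. The *eigen-energies* are the reciprocals of the eigenvalues of the Gramian

$$G=\int_0^\infty e^{At}BB^{\rm T}e^{At}\,dt,$$

and $\mathcal E_{\max}$ is the largest of them.

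For $Z\subseteq V$, let $\partial Z$ be the set of nodes outside $Z$ that have a neighbor in $Z$. Define

$$h=\max_{\emptyset\ne Z\subseteq V\setminus S}\frac{|Z|}{|\partial Z|},\qquad 
\beta(L)=\max\{|Z|:\ Z\subseteq V\setminus S,\ |Z|\ge L|\partial Z|\}, \tag{3}$$

with $h=0$ if $S=V$. We call $h$ the *bottleneck ratio*. It depends only on the wiring and the drivers.

Bottlenecks are expensive whatever the weights are.

**Theorem 1.** *Let $n=\lceil\log_4(1+2k_{\max}/\delta)\rceil$. For all weights in $[0,1]$, all $Z\subseteq V\setminus S$ and all integers $j\ge0$, at least $|Z|-jn|\partial Z|$ eigen-energies are at least $2\delta\,9^j$. In particular,*

$$\mathcal E_{\max}\ge \tfrac{2\delta}{9}\,9^{h/n}, \tag{4}$$

*and at least $\beta(L)/2$ eigen-energies are at least $2\delta\,9^{\lfloor L/2n\rfloor}$.*

The proof (SI Sec. I) applies the method of [4,5] behind a cut. Our main result is the converse: for random weights, bottlenecks are the only obstruction.

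**Theorem 2.** *For all $a,c\ge0$ there is a constant $C$ such that the following holds for every connected graph with $N\ge C$ nodes and every nonempty $S$. Let $w$ be uniformly distributed on an axis-parallel cube in $[0,1]^M$ of side at least $N^{-a}$. With probability at least $1-N^{-c}$,*

$$\ln\mathcal E_{\max}\le C(h+1)\ln^2N, \tag{5}$$

*and, for every integer $1\le L\le N$, at most $C\beta(L)\ln N$ eigen-energies exceed $\exp(CL\ln^2N)$.*

The case $a=0$ is the weight distribution used for the model networks of [1]. Larger $a$ covers arbitrary weights perturbed by polynomially small noise. Some randomness is needed: the complete graph with equal weights and $N_{\rm D}=N/2$ has $h=1$, yet it is uncontrollable for $N\geq4$. Both theorems also hold for every finite control time $t_f\ge1/N$.

The proof of Theorem 2 (SI Secs. II–VI) uses *loops*, the polynomial form of input sequences that take the system from rest back to rest. Its central step shows that if a short loop creates a difference across a link $e$, then the direction $b_e$ can be reached exactly, at moderate cost. When there are no bottlenecks, short loops give access in this way to half of the undriven nodes. These nodes then serve as additional drivers, and $\lceil\log_2N\rceil$ rounds cover the network.

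Loops are classical in linear systems theory [11]. Two other ingredients have qualitative precedents. Structural controllability exploits the dependence of nonzero modes on the weights [12], and disjoint paths are known to govern minors of transfer and response matrices [12,13].

## Controlling a network of bounded degree

Taking $Z=V\setminus S$ gives $h\ge N/N_{\rm D}-1$ for every placement. In particular, a single driver has $h=N-1$ on every connected graph, so (4) and (5) confirm $\mathcal E_{\max}\sim e^N$ up to logarithmic factors in the exponent.

For upper bounds we use one observation. *If $V$ is partitioned into connected pieces of at most $L$ nodes, each containing a driver, then $h\le L$.* Indeed, every piece that meets an undriven set $Z$ contains a node of $\partial Z$.

For an integer $L\le N$, root a spanning tree and repeatedly cut off a minimal rooted subtree with at least $L$ nodes. Merge any remainder with an adjacent piece. The pieces have between $L$ and $(k_{\max}+1)L$ nodes. With $L=\lceil N/N_{\rm D}\rceil$ there are at most $N_{\rm D}$ of them. For bounded $k_{\max}$, the best placement therefore satisfies, with high probability,

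$$\Omega(N/N_{\rm D})-O(1)\le\ln\mathcal E_{\max}\le O\big((N/N_{\rm D})\ln^2N\big). \tag{6}$$

Uniformly random drivers miss a given piece with probability at most $e^{-LN_{\rm D}/N}$. Taking $L$ to be a large multiple of $(N/N_{\rm D})\ln N$ shows that they obey (6) with one more factor of $\ln N$. Neither statement needs expansion, symmetry or a tree-like structure.

## Networks with the same degree distribution

Suppose that at most $KNk^{1-\gamma}$ nodes have degree at least $k$, for all $k\geq1$, with $K$ and $\gamma>2$ fixed. The $j$-th largest degree is then at most $(KN/j)^{1/(\gamma-1)}$.

For an integer $L<N$, a spanning tree contains a nonempty set of at most $N/L$ nodes whose removal leaves components of at most $L$ nodes. Driving these nodes and their neighbors gives $h\le L$. Summing the largest degrees shows that this uses $O(NL^{-(\gamma-2)/(\gamma-1)})$ drivers. On every such network, the best placement thus satisfies, with high probability,

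$$\ln\mathcal E_{\max}=O\big((N/N_{\rm D})^{\frac{\gamma-1}{\gamma-2}}\ln^2N\big). \tag{7}$$

The exponent cannot be lowered. Take a large $N_0$. For each power of two $k\le N_0^{1/(\gamma-1)}$, take $\lceil N_0k^{1-\gamma}\rceil$ hubs with $k$ leaves each, and join all hubs in a path, the *spine*. Select one class $k=\kappa\ge2$, and let $N_{\rm D}$ be half the number of its leaves. Now form two trees:

- In the first, insert $\lceil\kappa^{\gamma-2}\rceil$ nodes of degree two into each leaf link of the selected class, turning it into a long leg.
- In the second, insert the same total number of nodes into the spine.

The trees have identical degree sequences, with a power-law tail of exponent $\gamma$. Both have $N=\Theta(N_0)$ and $N/N_{\rm D}=\Theta(\kappa^{\gamma-2})$.

In the first tree, any placement leaves some hub with at least $\kappa/2$ undriven legs. Their boundary is a single node, so $h\ge\kappa^{\gamma-1}/2$. By Theorem 1, (7) is attained up to logarithmic factors.

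In the second tree, drive the leaves of all hubs that have more than $K'\kappa$ leaves. For a large constant $K'$ this uses at most $N_{\rm D}/2$ drivers. Cut the rest along the spine into at most $N_{\rm D}/2$ pieces of size $O(\kappa+N/N_{\rm D})$, and drive one node in each. This gives $h=O(\kappa+N/N_{\rm D})$.

For example, let $\gamma=3$ and let $\kappa$ grow as a power of $N$. The optimal $\ln\mathcal E_{\max}$ is then $(N/N_{\rm D})^{2+o(1)}$ on the first tree and $(N/N_{\rm D})^{1+o(1)}$ on the second. The degree sequence does not determine even the exponent of the control law. Table 1 collects these results.

**Table 1: Bounds on $\ln\mathcal E_{\max}$ for connected networks with random weights.** Multiplicative and additive constants are omitted. Upper bounds hold with high probability.

| Network | Drivers | Lower bound | Upper bound |
|---|---|---|---|
| Any | Any prescribed set | $h/\ln(1+k_{\max})$ | $(h+1)\ln^2N$ |
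| Any | One | $N/\ln(1+k_{\max})$ | $N\ln^2N$ |
| Bounded degree | Optimal | $N/N_{\rm D}$ | $(N/N_{\rm D})\ln^2N$ |
| Bounded degree | Random | $N/N_{\rm D}$ | $(N/N_{\rm D})\ln^3N$ |
| Scale-free | Optimal | $(N/N_{\rm D})^{\frac{\gamma-1}{\gamma-2}}/\ln N$ on the first tree | $(N/N_{\rm D})^{\frac{\gamma-1}{\gamma-2}}\ln^2N$ |

## Consequences for observation

Suppose that the nodes of $S$ are sensors, read with white noise of unit variance. Since $A$ is symmetric, the observability Gramian is again $G$, and the maximum-likelihood estimate of the initial state has error covariance $G^{-1}$ [1]. Both theorems therefore apply to the principal error variances. Up to logarithmic factors, the logarithm of the largest variance is the bottleneck ratio of the sensor set.

## Conclusion and discussion

For the model (2) with random weights, the worst-case cost of control reduces to a problem about cuts. Up to logarithmic factors in the exponent, no placement improves on $e^{N/N_{\rm D}}$, and a placement attains it exactly when $h$ is comparable to $N/N_{\rm D}$.

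The logarithms are a real limitation. Our bounds do not resolve the individual energy bands seen in [1], nor do they give an energy independent of $N$ at a fixed driver fraction. One factor of $\ln N$ in (5) is necessary in the stated generality (SI Sec. I), and we do not know whether the second is. Directed networks and unequal fixed dampings are not covered.

---

# Supplementary Information

## I. Proof of Theorem 1

The spectrum of $-A$ lies in $[\delta,4^n\delta]$, so each eigenvalue is within a factor two of one of the numbers $s_i=2\delta\,4^{i-1}$, $1\le i\le n$. Consequently

$$r(z)=\prod_{i=1}^n\Big(\frac{s_i+z}{s_i-z}\Big)^j\quad\text{satisfies}\quad\|r(A)\|\le3^{-j}.$$

Consider the vectors $x$ supported on $Z$ for which $(s_i-A)^{-l}x$ vanishes on $\partial Z$ for all $i$ and all $1\le l\le j$. They form a space of dimension at least $|Z|-jn|\partial Z|$.

No link joins $Z$ to $V\setminus(Z\cup\partial Z)$, and the block of $s_i-A$ on the latter set is invertible. By induction on $l$, each $(s_i-A)^{-l}x$ is supported on $Z$. It is therefore annihilated by $B^{\rm T}$.

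For imaginary $s$, the function $z\mapsto(r(z)-r(s))/(s-z)$ is a linear combination of the functions $(s_i-z)^{-l}$. Hence

$$B^{\rm T}(s-A)^{-1}r(A)x=r(s)\,B^{\rm T}(s-A)^{-1}x .$$

Since $|r(s)|=1$ and $\|G\|\le1/(2\delta)$, Plancherel's theorem gives

$$x^{\rm T}Gx=(r(A)x)^{\rm T}G\,(r(A)x)\le 9^{-j}\|x\|^2/(2\delta).$$

The min–max principle proves the first claim. The other two follow with $j=\max(0,\lceil h/n\rceil-1)$ and $j=\lfloor L/2n\rfloor$. ∎

If all weights lie in $[0,N^{-2}]$ and $\delta N\ge1$, the same argument with the single point $s_1=\delta$ gives $\mathcal E_{\max}\ge2\delta(\delta N)^{2(h-1)}$. Thus (5) needs a factor $\ln N$ when $a=2$.

## II. Notation and two tools

An estimate holds *with high probability* (whp) if, for every $c$, its constants can be chosen so that it fails with probability at most $N^{-c}$ for large $N$. Constants $C$ may depend on $a$ and $c$, but not on the graph, and may change between occurrences. We may take union bounds over polynomially many events.

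Fix $S$ and an integer $1\le L\le N$ with $h\le L$. Put $T=20L$. Sections II–V prove the following.

**Proposition.** *There is a deterministic integer $1\le m\le CL\ln N$ such that, whp, all $x\in\mathbb R^N$ satisfy*

$$\max_{0\le i\le m}\|B^{\rm T}A^ix\|\ge N^{-Cm}\|x\|. \tag{S1}$$

We work with

$$H=\Lambda(w)+BB^{\rm T},\qquad\|H\|\le2N.$$

Whp all weights are at least $N^{-C}$. A unit vector $x$ has an entry of modulus at least $N^{-1/2}$. Following a path from that node to $S$ gives $x^{\rm T}Hx\ge N^{-3}\min_e w_e$. Thus $\|H^{-1}\|\le N^C$ whp.

The norm of a scalar or vector Laurent polynomial is the Euclidean norm of its coefficients. For a vector Laurent polynomial $g(z)=\sum_i z^ig_i$, put $\langle g\rangle=\sum_iH^ig_i$. For scalar $p$ we have

$$\langle pg\rangle=p(H)\langle g\rangle,\qquad\langle(z-H)g\rangle=0. \tag{S2}$$

Let $U\supseteq S$. A vector $y$ is *$m$-reachable from $U$* if $y=\langle g\rangle$ for some $g$ supported on $U$, with exponents in $[-m,m]$ and $\|g\|\le N^m$. Complex coefficients are allowed, since for real $y$ we can take real parts.

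A *loop* for $U$ is a real polynomial vector $x(z)$ of degree less than $T$ such that $(z-H)x(z)$ is supported on $U$. Replacing $H$ by $\Lambda(w)$ does not change this definition.

The first tool is elementary. Let $P\ne0$ be a complex polynomial in one variable of degree at most $d$, and let $t$ be uniform on an interval of length $\sigma$. With probability at least $1-2d\rho/\sigma$, the point $t$ is at distance at least $\rho$ from all roots. In that case

$$|P'(t)|\le\frac d\rho|P(t)|,\qquad \frac12\le\Big|\frac{P(t')}{P(t)}\Big|\le2\quad\text{for }|t'-t|\le\frac{\rho}{2d}. \tag{S3}$$

The second tool is a quantitative Bézout identity. For $\lambda\ne0$ put $\ell_\lambda(z)=(z-\lambda)/\max(1,|\lambda|)$. Every nonzero polynomial factors as

$$p=\alpha z^k\hat p,\qquad|\alpha|\ge2^{-\deg p}\|p\|, \tag{S4}$$

where $\hat p$ is a product of factors $\ell_\lambda$. The *logarithmic distance* between nonzero $\lambda$ and $\mu$ is the least $|\zeta|$ with $\lambda=\mu e^\zeta$. It is a metric.

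**Lemma 1.** *Let $q_1,\dots,q_r$ be products of factors $\ell_\lambda$, with $k$ factors in total. Suppose that roots of different $q_i$ have logarithmic distance at least $\varepsilon$, where $0<\varepsilon\le1/2$. Then*

$$1=\sum_i a_i\prod_{j\ne i}q_j$$

*for Laurent polynomials $a_i$ with exponents in $[-k,k]$ and norms at most $(8/\varepsilon)^k$.*

*Proof.* Roots $\lambda,\mu$ of different $q_i$ satisfy $|\lambda-\mu|\ge(\varepsilon/2)\max(|\lambda|,|\mu|)$. We have

$$1=\frac{(z-\mu)-(z-\lambda)}{\lambda-\mu}=\frac{\lambda(z-\mu)-\mu(z-\lambda)}{z(\lambda-\mu)}.$$

Use the first expression if $\max(|\lambda|,|\mu|)\ge1$, and the second otherwise. In either case $1=\alpha\ell_\lambda+\alpha'\ell_\mu$, where $\alpha,\alpha'$ are multiples of $1$ or $z^{-1}$ with coefficients of modulus at most $2/\varepsilon$.

Start from the single term $1$. Whenever a term lacks factors from two different $q_i$, counted with multiplicity, multiply it by this identity for two such factors and expand. Each branch stops within $k$ steps, so we end with at most $2^k$ terms.

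Each final term is the product of some $\prod_{j\ne i}q_j$, a subproduct of $q_i$, and a monomial with exponent in $[-k,0]$ and coefficient at most $(2/\varepsilon)^k$. The subproduct has norm at most $2^k$. ∎

## III. A link excited by a loop is reachable

**Lemma 2.** *Fix $U\supseteq S$, a link $e$ and a constant $K$. Whp the following holds: if some nonzero loop satisfies $\|b_e^{\rm T}x\|\ge N^{-KT}\|x\|$, then $b_e$ is $CT$-reachable from $U$. Here $C$ also depends on $K$.*

*Proof.* We construct several polynomials $p$ for which $p(H)b_e$ is reachable. We then show that they have no approximate common nonzero root, and apply Lemma 1.

**Step 1: polynomial families of loops.** The loops form the kernel of a matrix $\Phi(w)$ with $NT$ columns and entries affine in $w$. Write $\det(t+\Phi^{\rm T}\Phi)=t^k\chi(t)$, where $\chi(0)$ is not identically zero in $w$. For almost every $w$, the matrix $\chi(-\Phi^{\rm T}\Phi)$ is a nonzero multiple of the orthogonal projection onto the loops. Its entries have degree at most $2NT$ in $w$.

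For $s>0$, the vector $x(z)$ is a loop for $w$ exactly when $x(z/s)$ is a loop for $sw$. For each column $x^0(w;z)$ of this matrix, put

$$x(w;z)=w_e^{\,d}\,x^0(w/w_e;\,z/w_e),\qquad d=2NT+T.$$

This is a homogeneous polynomial of degree $d$ in $(w,z)$. It is a loop for almost every $w$, and hence for every $w$. Write $X_f=b_f^{\rm T}x$ for each link $f$.

Whp rescaling $z$ by $w_e$ changes norms by a factor at most $N^{CT}$. Also, a matrix with $NT$ columns has a column whose norm is at least $(NT)^{-1/2}$ times the operator norm. Apply this to the projection followed by $b_e^{\rm T}$. Under the hypothesis of the lemma, one of the $NT$ families satisfies

$$\|X_e(w)\|\ge N^{-CT}\|x(w)\|>0. \tag{S5}$$

By a union bound, it suffices to fix one family with $X_e\not\equiv0$ and show that, whp, (S5) implies the conclusion.

**Step 2: resampling one weight.** Divide each side of the cube into equal cells of length $\sigma'$. Let $w^f$ be obtained from $w$ by redrawing $w_f$ uniformly in its cell. Then $w^f$ is uniform on the cube. Conditionally on $w^f$, the weight $w_f$ is uniform in its cell.

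Apply (S3) to each coefficient in $z$ of $x$ and of the $X_f$ that is not identically zero. For a sufficiently small $\sigma'\ge N^{-C}$, the following hold whp for all $f$:

- At both $w$ and $w^f$, we have $\|\partial_ex\|\le N^C\|x\|$ and $\|\partial_eX_f\|\le N^C\|X_f\|$, where $\partial_e=\partial/\partial w_e$.
- The norms $\|x\|$ and $\|X_e\|$ change by at most a factor two between $w$ and $w^f$.

Differentiating the loop equation shows that $(z-H)\partial_ex-X_eb_e$ is supported on $U$. Evaluating at $w^f$, define

$$v_f=X_f\,\partial_ex-(\partial_eX_f)\,x,\qquad p_f=X_eX_f.$$

If $X_f\equiv0$, take instead $v_f=\partial_ex$ and $p_f=X_e$, again at $w^f$. Almost surely $p_f\neq0$. In both cases $p_fb_e-(z-H(w^f))v_f$ is supported on $U$, and

$$b_f^{\rm T}v_f=0.$$

The last identity means that $v_f$ does not feel the weight of $f$, so $H(w^f)v_f=H(w)v_f$. Thus

$$g_f=p_fb_e-(z-H(w))v_f$$

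is supported on $U$, and (S2) gives $\langle g_f\rangle=p_f(H)b_e$ for the original matrix $H=H(w)$.

Under (S5), $\|g_f\|\le N^{CT}\|X_e(w^f)\|\,\|X_f(w^f)\|$, with the last factor omitted if $X_f\equiv0$. Applying (S4) to each factor of $p_f$ shows that $\hat p_f(H)b_e$ is $CT$-reachable from $U$.

Put $q=X_e(w;\cdot)$. The same argument with $\partial_ex(w)$ in place of $v_f$ shows that $\hat q(H)b_e$ is $CT$-reachable from $U$.

**Step 3: no approximate common root.** We claim that, for some $\varepsilon\ge N^{-C}$, the following holds whp. For each root $\lambda$ of $\hat q$, there is a link $f$ such that all roots of $\hat p_f$ have logarithmic distance at least $\varepsilon$ from $\lambda$.

Let $R\geq1$ and $\varepsilon=1/(4(d+MR))$. Call $z\in\mathbb C$ *$f$-bad* if

$$|\partial_fX_e(w;z)|>R\,|X_e(w;z)|.$$

For each root $\mu$ of $\hat p_f$, let $D_\mu$ be the disc of radius $4\varepsilon|\mu|$ about $\mu$. These discs are determined by $w^f$. Conditionally on $w^f$, (S3) shows that almost every $z$ is $f$-bad with probability at most $2d^2/(R\sigma')$.

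By Fubini's theorem and Markov's inequality, we can choose $R=N^C$ so that, whp, the $f$-bad points occupy at most a fraction $1/(256MT^2)$ of $D_\mu$, for all $f$ and all roots $\mu$ of $\hat p_f$. This choice does not depend on the radii of the discs.

Suppose that the claim fails at $\lambda$. Let $D$ be the disc of radius $s=\varepsilon|\lambda|$ about $\lambda$. For each $f$, it lies inside one of the corresponding discs $D_\mu$, whose area is at most $64$ times that of $D$. The points that are bad for some $f$ therefore occupy at most a fraction $1/(4T^2)$ of $D$.

We estimate the area integral of $|q'/q|$ over $D$. Euler's identity for the homogeneous polynomial $X_e$ reads

$$z\,q'(z)=d\,q(z)-\sum_fw_f\,\partial_fX_e(w;z).$$

At points of $D$ that are not bad, it gives $|q'/q|\le2(d+MR)/|\lambda|=1/(2s)$. These points contribute at most $\pi s/2$.

At bad points use $|q'/q|\le\sum_i|z-\lambda_i|^{-1}$, a sum over fewer than $T$ roots. The integral of $|z-\lambda_i|^{-1}$ over a set of area $\pi\rho^2$ is at most $2\pi\rho$. Here $\rho\le s/(2T)$, so the bad points contribute at most $\pi s$. Altogether

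$$\int_D|q'/q|\le 3\pi s/2 .$$

By the argument principle, however, $\oint|q'/q|\,|dz|\ge2\pi$ on almost every circle about the root $\lambda$. Integrating over the radius gives $\int_D|q'/q|\ge2\pi s$. This contradiction proves the claim.

**Step 4: combining the polynomials.** Join two roots of $\hat q$ if their logarithmic distance is less than $\varepsilon/(2T)$. The resulting clusters have diameter at most $\varepsilon/2$ and give a factorization $\hat q=\prod_iq_i$. If there are no roots, then $\hat q=1$ and we are done.

By Step 3, for each $i$ some $\hat p_f$ has all its roots at distance at least $\varepsilon/2$ from those of $q_i$. Lemma 1 gives $1=uq_i+u'\hat p_f$, and hence

$$\hat q/q_i=u\hat q+u'(\hat q/q_i)\,\hat p_f.$$

A second application gives $1=\sum_ia_i\,\hat q/q_i$. Thus $1$ is a combination of $\hat q$ and at most $T$ of the $\hat p_f$. The coefficients are Laurent polynomials with exponents $O(T)$ and norms at most $N^{CT}$. Evaluate this identity at $H$, apply it to $b_e$, and use Step 2 and (S2). ∎

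## IV. Short loops enter every large set

**Lemma 3.** *Fix $U\supseteq S$ with $F=V\setminus U$ nonempty. Whp, for every $Z\subseteq F$ with $|Z|\ge|F|/2$, there are a nonzero loop $x$ and a link $e$ between $Z$ and $\partial Z$ with $\|b_e^{\rm T}x\|\ge N^{-CT}\|x\|$.*

*Proof.* **Step 1: disjoint paths.** Suppose that a node set $Y$ meets every path from $U$ to $Z$. Let $Z'$ consist of the nodes outside $Y$ that have no path to $U$ avoiding $Y$. Then $Z'\subseteq F$, $\partial Z'\subseteq Y$ and $Z\subseteq Z'\cup Y$. Hence $|Z|\le(L+1)|Y|\le2L|Y|$.

By Menger's theorem there are $k\ge|F|/(4L)$ node-disjoint paths from nodes $u_1,\dots,u_k\in U$ to nodes $v_1,\dots,v_k\in Z$, each meeting $U$ only at its start.

**Step 2: transmission along the paths.** Fix any such path system and $i\in\{1,\dots,T\}$. The *extension* of $\eta\in\mathbb R^U$ is the unique vector $\xi$ with $\xi_U=\eta$ and $((H+i)\xi)_F=0$. Let $\Gamma$ be the $k\times k$ matrix that maps values at the $u_j$, with zero elsewhere on $U$, to the values of the extension at the $v_j$. By the maximum principle its entries lie in $[0,1]$, so $\|\Gamma\|\le N$.

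Put $J=H_{FF}+i$. Then

$$P:=\det J\,\det\Gamma=\det\begin{pmatrix}J&H_{F,\{u_j\}}\\ (\mathbf 1_{v_j}^{\rm T})_j&0\end{pmatrix}.$$

Each weight enters $J$ and this bordered matrix through a term of rank at most one. Thus $\det J$ and $P$ are affine in each weight. Let $J_*$ and $P_*$ be their coefficients at the product of all path weights. There are at most $|F|$ path links.

Let the columns of $\Xi$ be the restrictions to $F$ of the vectors $b_f$ of the path links. This matrix has a maximal square submatrix that is triangular with diagonal entries $\pm1$, so $\det(\Xi^{\rm T}\Xi)\ge1$. Since $\|J\|\le22N$, the matrix determinant lemma gives

$$J_*=\det J\,\det(\Xi^{\rm T}J^{-1}\Xi)\ge(22N)^{-|F|}\det J.$$

The extension minimizes $\sum_fw_f(b_f^{\rm T}\xi)^2+i\|\xi_F\|^2$. On the indicator vector of one path, this expression does not depend on any path weight. As the path weights tend to infinity, the extension of $\mathbf 1_{u_j}$ therefore becomes constant along each path, and $\Gamma\to I$. Hence $P_*=J_*$.

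Let $\sigma$ be the side of the cube. For $t$ uniform on an interval of length $\sigma$ and $\alpha\neq0$,

$$\mathbb E|\alpha t+\alpha'|^{-1/2}\le\sqrt{8/\sigma}\,|\alpha|^{-1/2}.$$

Integrating the path weights one at a time gives $\mathbb E|P/P_*|^{-1/2}\le(8/\sigma)^{|F|/2}$.

There are at most $N^{|F|}$ path systems, since each node of $F$ has one predecessor or none. Markov's inequality and a union bound show that, whp, all systems and all $i$ satisfy

$$|\det\Gamma|\ge N^{-C|F|}.$$

For the system of Step 1 we have $|F|\le4Lk$. Together with $\|\Gamma\|\le N$, this shows that at least $k/2\ge|F|/(8L)$ singular values of $\Gamma$ are at least $N^{-CL}$.

**Step 3: counting loops.** A polynomial $y(z)=\sum_{j<T}z^jy_j$ with values in $\mathbb R^U$ is the restriction of a loop whenever

$$\sum_jH_{FF}^{\,j}H_{FU}\,y_j=0,$$

because $x_F=(z-H_{FF})^{-1}H_{FU}\,y$ is then a polynomial. These are $|F|$ linear conditions.

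Identify $y$ with its values $(y(-1),\dots,y(-T))$. In these coordinates, let $\Pi$ be the orthogonal projection onto the complement of the solution space. Its trace is at most $|F|$, so some diagonal block $\Pi_{ii}$ has trace at most $|F|/T$. The eigenvectors of $\Pi_{ii}$ with eigenvalue at most $1/2$ span a space of codimension at most $2|F|/T=|F|/(10L)$ in $\mathbb R^U$.

Each unit vector $\eta$ in this space equals $y(-i)$ for a solution whose vector of values has norm at most $2$. To obtain that solution, place $(I-\Pi_{ii})^{-1}\eta$ in slot $i$, with the inverse taken on this space, and apply $I-\Pi$. By Lagrange interpolation and polynomial division, the resulting loop has $\|x\|\le N^{CT}$.

Since $|F|/(10L)<|F|/(8L)$, we can choose such an $\eta$ supported on $\{u_j\}$ with $\|\Gamma\eta\|\ge N^{-CL}$. The vector $\xi=x(-i)$ is the extension of $\eta$, so $\|\xi_Z\|\ge N^{-CL}$.

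Let $\Lambda^Z$ be the Laplacian of the subgraph induced on $Z$. The rows in $Z$ of the extension equation read

$$(i+\Lambda^Z)\,\xi_Z=-\sum_{e\text{ between }Z\text{ and }\partial Z}w_e\,(b_e^{\rm T}\xi)\,(b_e)_Z .$$

The left side has norm at least $\|\xi_Z\|$. Some link in the sum therefore has $|b_e^{\rm T}x(-i)|\ge N^{-CL}$, which gives $\|b_e^{\rm T}x\|\ge N^{-CT}\|x\|$. ∎

**Lemma 4.** *Fix $U\supseteq S$. Whp, $\mathbf 1_v$ is $C_0L$-reachable from $U$ for at least half of the nodes $v\notin U$. The integer $C_0$ depends only on $a$ and $c$.*

*Proof.* Call a link *good* if $b_e$ is $CT$-reachable from $U$, with the constant obtained by combining Lemmas 2 and 3. Let $Z$ be the set of nodes not joined to $U$ by a path of good links. No link leaving $Z$ is good. If $F$ is nonempty, the two lemmas therefore force $|Z|<|F|/2$ whp. For $v\notin Z$, the vector $\mathbf 1_v$ is the sum of some $\mathbf 1_u$ with $u\in U$ and at most $N$ vectors $\pm b_e$ of good links. ∎

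## V. Proof of the Proposition

Put $m_j=3jC_0L$ for $0\le j\le j_*=\lceil\log_2N\rceil$, where $C_0$ is fixed below. Define

$$U_j(w)=\{v:\ \mathbf 1_v\text{ is }m_j\text{-reachable from }S\}.$$

These sets increase with $j$ and contain $S$. If $\mathbf 1_v$ is $C_0L$-reachable from $U_j$, substitute the representations of the nodes of $U_j$. The resulting exponents have modulus at most $m_j+C_0L$, and the norm is at most $\sqrt{N(2C_0L+1)}\,N^{m_j+C_0L}\le N^{m_{j+1}}$. Thus $v\in U_{j+1}$.

Lemma 4 requires a fixed set $U$, whereas $U_j$ depends on $w$. We remove this dependence by passing to small cubes.

For positive weights and $m=m_j$, membership $v\in U_j$ is equivalent to

$$N^{2m}\sum_{i=0}^{2m}H^iBB^{\rm T}H^i-H^m\mathbf 1_v\mathbf 1_v^{\rm T}H^m\succeq0 .$$

This condition is decided by the signs of the $N$ coefficients of a characteristic polynomial, each of degree at most $4mN$ in $w$. Whatever the constant $C_0$ is, we have $m\le N^2$ for large $N$. Along any line parallel to an axis, the list $(U_j)_{j\le j_*}$ therefore changes at no more than $N^6$ points.

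We may assume that $c$ is an integer. Divide each side of the cube into $N^{c+9}$ equal parts. Choose a subcube uniformly, and draw $w$ and $w'$ independently and uniformly from it.

Pass from $w$ to $w'$ one coordinate at a time. Every intermediate point is uniform on the original cube, and a step can change the list only if its cell contains a change point. The lists at $w$ and $w'$ thus agree, except with probability at most $MN^6/N^{c+9}\le N^{-c-1}$.

Now fix $C_0$ as the constant of Lemma 4 for cubes of side at least $N^{-a-c-9}$ and failure probability $N^{-c-2}$. Conditionally on $w'$, the sets $U_j(w')$ are fixed and $w$ is uniform on such a cube. Apply Lemma 4 to each of these sets. With probability at least $1-N^{-c}$,

$$|V\setminus U_{j+1}(w)|\le\tfrac12|V\setminus U_j(w)|\qquad\text{for all }j<j_*,$$

and so $U_{j_*}=V$.

Put $m'=m_{j_*}$, and let $x$ be a unit vector. Since $\|H^{-1}\|\le N^C$, some node $v$ has $|\mathbf 1_v^{\rm T}H^{m'}x|\ge N^{-Cm'}$. Inserting the representation of $\mathbf 1_v$ gives

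$$\max_{0\le i\le2m'}\|B^{\rm T}H^ix\|\ge N^{-Cm'}.$$

Finally, expand $H^i=(-A-\delta I+BB^{\rm T})^i$, and split each term of $B^{\rm T}H^i$ at its last factor $B^{\rm T}$. This writes $B^{\rm T}H^i$ as a combination of the matrices $B^{\rm T}A^l$, $l\le i$, with left coefficients of norm at most $N^{Ci}$. Hence (S1) holds with $m=2m'$. ∎

## VI. Proof of Theorem 2

We first show that any unit vector $x$ satisfying (S1) has

$$x^{\rm T}Gx\ge\exp(-CL\ln^2N). \tag{S6}$$

Let $\varphi(t)=B^{\rm T}e^{tA/(3N)}x$. Its $i$-th Taylor coefficient has norm at most $1/i!$. By (S1), some coefficient of index at most $m$ has norm at least $e^{-r}$, where $r=\lceil Cm\ln N\rceil\ge m$.

Expansion in Legendre polynomials shows that each coefficient of a polynomial of degree at most $r$ is bounded by $12^r$ times its $L^2[0,1]$ norm. Truncating $\varphi$ at degree $r$ therefore gives, for large $N$,

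$$\|\varphi\|_{L^2[0,1]}\ge(12e)^{-r}-1/r!\ge e^{-4r}.$$

Since $x^{\rm T}Gx\ge\|\varphi\|^2_{L^2[0,1]}/(3N)$, this proves (S6). Only times up to $1/(3N)$ were used, so the bound holds for every control time $t_f\ge1/N$. Theorem 1 holds for finite times because shortening the time decreases the Gramian.

Now let $1\le L\le N$ be any integer, without assuming $h\le L$. Choose $Z\subseteq V\setminus S$, possibly empty, to maximize $|Z|-L|\partial Z|$. The maximum is nonnegative, so $|Z|\le\beta(L)$ and $|\partial Z|\le\beta(L)/L$.

Put $S'=S\cup Z\cup\partial Z$. For $Z'\subseteq V\setminus S'$ we have $\partial(Z\cup Z')\subseteq\partial Z\cup\partial Z'$, so maximality gives $|Z'|\le L|\partial Z'|$. The Proposition therefore applies to the deterministic driver set $S'$.

Consider the vectors $x$ that vanish on $Z$ and for which $A^ix$ vanishes on $\partial Z$ for $0\le i\le m$. They form a subspace of codimension at most

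$$|Z|+(m+1)|\partial Z|\le C\beta(L)\ln N.$$

By induction, these vectors $A^ix$ vanish on all of $Z\cup\partial Z$. On this subspace, (S1) for $S'$ is thus the same inequality as (S1) for $S$, and (S6) follows. By the min–max principle, at most $C\beta(L)\ln N$ eigen-energies exceed $\exp(CL\ln^2N)$.

A union bound covers all $L\le N$. For $L=\lfloor h\rfloor+1$ we have $\beta(L)=0$, which gives (5). ∎
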